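# The limits of duality in multi-criteria scenario theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-criteria scenario theory certifies a decision built from $m$ datasets, one per criterion, by counting the support scenarios in each dataset. Garatti et al. derive their collective certificates from a dual linear program. We determine how far these certificates can be improved when a guarantee is needed for every group of criteria in a given family. The price of this simultaneous guarantee is the Littlestone dimension of the family, up to a logarithm of the observed complexity. The upper bound involves neither $m$ nor non-degeneracy. For the dual program, the price is governed instead by the representation dimension, which can be arbitrarily larger. In an explicit example with $N$ scenarios per criterion, every admissible scheme obeys a risk bound of order $(\ln N)/N$, while no choice of dual variables certifies any risk level below one.

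**Keywords:** scenario approach · multi-agent systems · duality-based methods · Littlestone dimension · lower bounds

## 1 Introduction

The scenario approach uses one sample both to compute a decision and to bound its risk [2–4]. In multi-agent problems, each agent brings its own requirement and its own data [5]. Garatti et al. [1] recently developed a general theory for this setting. Their main theorem turns any feasible point of a dual linear program into a confidence region for the vector of individual risks. With $N$ scenarios per criterion and $d$ support scenarios overall, it bounds the joint risk by a quantity of order $d/N$, however large the number $m$ of criteria is.

Often the object of interest is a *group* of criteria, such as a coalition of agents or the requirements above some priority level. A group that contributed few support scenarios should receive a bound much smaller than $d/N$. Since the group may be chosen after seeing the decision, the guarantee must cover a whole family $\mathcal G$ of groups. A union bound adds $(\ln|\mathcal G|)/N$ and so brings back the dependence on $m$. We ask when this dependence is necessary, and whether the program of [1] removes it whenever it is not.

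The evidence from one criterion suggests that duality loses little. Paccagnan and Tirlea [6] showed that the standard dual confidence curve is tight for preferent compressions. Calafiore [7] proved tightness for linear programs and found the exact failure probability of every nondecreasing curve over ordered rules. Other recent work gives risk laws for independent blocks of data [8] and certifies additional properties from a single dataset [9, 10]. To our knowledge, neither of our questions has been addressed.

This paper answers both.

- Every consistent scheme admits group certificates in which $\ln|\mathcal G|$ is replaced by $O(L\ln d)$, where $L$ is the Littlestone dimension of $\mathcal G$ (Theorem 1). The factor $L$ is necessary for every family, and the logarithm is necessary for some (Theorem 2).
- The program of [1] achieves a price of $O(\ln d)$ uniformly in $m$ exactly when the representation dimension is bounded (Theorem 3).
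- For a family with $L=2$, the program is vacuous although the correct risk level is $O((\ln N)/N)$ (Theorem 4 and Corollary 2).

Several ingredients come from elsewhere. Deleting scenarios outside a stable compression is a standard device [6, 11, 12]. The Littlestone dimension [13] is known to govern uniform laws of large numbers for sequential sampling [14, 15], and Lemma 1 is from [16]. A scenario scheme sees all its data at once, so those laws do not apply to it directly. We bridge this gap with the certificate-querying argument of decision-tree complexity [17].

The representation dimension was introduced for pure differential privacy [18]. Feldman and Xiao [19] separated it from the Littlestone dimension using lines in a finite plane, which we also use. Alon et al. [20] related the two dimensions to cliques and fractional cliques of a graph, and this suggested the comparison made here.

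### Structure of the paper

Section 2 states the problem. Section 3 determines what can be certified by any method, and Section 4 what can be certified by duality. Section 5 concludes. The proofs of the theorems are in the Appendix.

### Mathematical notation

We write $[m]=\{1,\dots,m\}$. For a nonnegative vector $\boldsymbol a$ and $G\subseteq[m]$, let $\boldsymbol a(G)=\sum_{i\in G}a_i$ and $|\boldsymbol a|=\boldsymbol a([m])$. Vector inequalities are componentwise. The symbol $\triangle$ denotes symmetric difference, and $0^0=1$. All events considered are assumed measurable.

## 2 Problem formulation and key definitions

### 2.1 Mathematical setup

We use the model of [1]. An uncertain parameter $\delta$ has an unknown law $\mathbb P$. A decision $z$ is *appropriate* for $\delta$ under criterion $i\in[m]$ if $z\in\mathcal Z_i(\delta)$. Criterion $i$ has a dataset $\mathcal D_i$ of $N_i$ scenarios, and all scenarios are independent draws from $\mathbb P$. Appropriateness for a scenario always refers to the criterion of its dataset.

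A scheme $\mathcal M$ maps any $m$ finite, possibly empty, datasets to a decision. We set $z^\star=\mathcal M(\mathcal D_1,\dots,\mathcal D_m)$.

**Assumption 1 (Consistency).** The decision does not depend on the order within each dataset. When scenarios are added, the decision stays the same if it is appropriate for all of them, and changes otherwise.

**Definition 1 (Complexity).** A *support scenario* is one whose removal changes the decision. The *complexity* $\boldsymbol s^\star$ is the vector counting the support scenarios in each dataset. A *reconstructing list* is any subcollection of the scenarios on which $\mathcal M$ returns $z^\star$.

**Assumption 2 (Non-degeneracy).** For all dataset sizes, the support scenarios form a reconstructing list almost surely.

### 2.2 The group certification problem

**Definition 2 (Group risk).** For $G\subseteq[m]$, let
$$V_G(z)=\mathbb P\{\delta:\ z\notin\mathcal Z_i(\delta)\text{ for some }i\in G\}.$$
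The individual risks are $V_i=V_{\{i\}}$, and $V_G\le\sum_{i\in G}V_i$. The group $G$ is *silent* if $\boldsymbol s^\star(G)=0$.

Fix a nonempty family $\mathcal G$ of groups before the data are drawn. Our upper bound covers all groups in $\mathcal G$. For lower bounds and comparisons, it is enough to consider silent groups and equal dataset sizes.

**Definition 3 (Optimal level).** Let $N_i=N\ge1$ for all $i$, let $d\ge1$ be an integer, and let $\beta\in(0,1)$. We denote by $\varepsilon^\star=\varepsilon^\star(\mathcal G,N,d,\beta)$ the infimum of the $\varepsilon\in[0,1]$ such that
$$\Pr\{|\boldsymbol s^\star|\le d\ \text{ and some silent }G\in\mathcal G\text{ has }V_G(z^\star)>\varepsilon\}\le\beta \tag{1}$$
for every problem satisfying Assumptions 1 and 2.

## 3 Group risks assessment

### 3.1 A certificate that does not depend on the number of criteria

**Definition 4 (Littlestone dimension [13]).** Consider a complete binary tree whose internal nodes are labelled by criteria. The two edges below a node labelled $i$ carry the statements "$i\in G$" and "$i\notin G$". The tree is *shattered* if, for every root-to-leaf path, some $G\in\mathcal G$ satisfies all the statements on the path. The largest depth of a shattered tree is denoted by $L=L(\mathcal G)$.

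For example, the singletons have $L\le1$, and the groups of at most $r\le m$ criteria have $L=r$. If criteria are indexed by vectors, the subspaces of dimension at most $r$ give $L\le r$, and so do their complements. The nested groups $\{1,\dots,j\}$, $0\le j\le m$, have $L=\lfloor\log_2(m+1)\rfloor$.

**Theorem 1.** *Let Assumption 1 hold, let $\beta\in(0,1)$, and define*
$$\Lambda(d)=\ln\frac1\beta+(2L+3)\ln\Big(10d+12\ln\frac2\beta+2\Big).$$
*With probability at least $1-\beta$, for every $G\in\mathcal G$ and every reconstructing list,*
$$\sum_{i\in G}(N_i-k_i)\,V_i(z^\star)\ \le\ \boldsymbol k(G)+\sqrt{2\,\boldsymbol k(G)\,\Lambda(|\boldsymbol k|)}+\Lambda(|\boldsymbol k|), \tag{2}$$
*where $k_i$ is the number of scenarios that the list takes from $\mathcal D_i$.*

Each group is thus charged for its own share of the list. The scenarios from other criteria enter only through a logarithm. Under Assumption 2 we may take $\boldsymbol k=\boldsymbol s^\star$, which gives
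$$\varepsilon^\star\le\Lambda(d)/N. \tag{3}$$
For $1\le L\le d$, we have $\Lambda(d)=O(L\ln(2d)+\ln(1/\beta))$. In particular, all $m$ individual risks can be certified together without dividing $\beta$ by $m$.

The constants are not optimized. A plain union bound is numerically better unless $m$ exceeds a power of $d$.

### 3.2 Lower bounds

**Theorem 2.** *Let $\beta<1/2$.*

1. *For every family, $\varepsilon^\star\ge1-2^{-\min\{d,L\}/(2N)}$.*
2. *If $\mathcal G$ consists of all groups of at most $L$ criteria and $1\le L\le d\le m$, then $\varepsilon^\star\ge1-\exp\big(-\frac LN\ln\frac dL\big)$.*
3. *If $\mathcal G$ contains a nonempty group, then $\varepsilon^\star\ge1-\beta^{1/N}$.*

*These bounds are witnessed by schemes with $|\boldsymbol s^\star|\le d$ on every dataset.*

Parts 2 and 3 show that (3), capped at one, is optimal up to an absolute constant as a function of $(L,d,N,\beta)$ when $L\ge1$ and $d\ge2L^2$.

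Part 1 shows that $L$ cannot be replaced by the VC dimension. Nested priority levels have VC dimension one, yet for $N\ge d$ they force a level of order at least $\min\{d,\ln m\}/N$.

## 4 Duality-based assessment of group risks

### 4.1 What the dual program can certify

Let $\boldsymbol N=(N,\dots,N)$. For $\boldsymbol h\ge\boldsymbol k$, define
$$K_{\boldsymbol h}(\boldsymbol k,\boldsymbol v)=\prod_{i=1}^m\frac{\binom{h_i}{k_i}}{\binom N{k_i}}(1-v_i)^{h_i-N},$$
and set $K_{\boldsymbol h}=0$ otherwise. Note that $K_{\boldsymbol N}=1$.

Given $\boldsymbol H\ge\boldsymbol N$ and regions $\mathcal R(\boldsymbol k)\subseteq[0,1]^m$, let $\gamma^\star$ be the supremum of $\sum_{\boldsymbol 0\le\boldsymbol h\le\boldsymbol H}\lambda_{\boldsymbol h}$ subject to
$$\lambda_{\boldsymbol N}\le1,\qquad\lambda_{\boldsymbol h}\le0\ \ (\boldsymbol h\ne\boldsymbol N),\qquad\sum_{\boldsymbol h}\lambda_{\boldsymbol h}K_{\boldsymbol h}(\boldsymbol k,\boldsymbol v)\le\mathbf 1\{\boldsymbol v\in\mathcal R(\boldsymbol k)\}. \tag{4}$$
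The last constraint is imposed for all $\boldsymbol k\le\boldsymbol N$ and all $\boldsymbol v$ with $\prod_i(1-v_i)^{N-k_i}>0$. By [1, Theorem 2], under Assumptions 1 and 2 the vector of individual risks lies in $\mathcal R(\boldsymbol s^\star)$ with probability at least $\gamma^\star$.

The largest regions that imply the claim in (1) are
$$\mathcal R_\varepsilon(\boldsymbol k)=\{\boldsymbol v:\ \min\{1,\boldsymbol v(G)\}\le\varepsilon\text{ for all }G\in\mathcal G\text{ with }\boldsymbol k(G)=0\}$$
for $|\boldsymbol k|\le d$, and $\mathcal R_\varepsilon(\boldsymbol k)=[0,1]^m$ otherwise. Smaller regions can only decrease $\gamma^\star$.

**Definition 5 (Dual level).** We denote by $\varepsilon^{\rm dual}$ the infimum of the $\varepsilon\in[0,1]$ for which the regions $\mathcal R_\varepsilon$ give $\gamma^\star\ge1-\beta$ for some $\boldsymbol H$.

This optimizes over all allocations of the dual variables, including the uniform, axial and diagonal ones of [1]. The parameter that controls it is the following. Up to constants, it is the dimension introduced in [18].

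**Definition 6 (Representation dimension).** Let $R=R(\mathcal G)$ be the least number for which there is a random set $T\subseteq[m]$ such that
$$\Pr\{\pi(T\triangle G)\le1/4\}\ge e^{-R}$$
for every $G\in\mathcal G$ and every probability $\pi$ on $[m]$.

**Theorem 3.** *Let $\beta<1/2$ and $t=\min\{d,\lfloor R^{1/3}/9\rfloor\}$. Then*
$$1-2^{-t/N}\ \le\ \varepsilon^{\rm dual}\ \le\ \frac2N\Big(R\,\lceil8\ln(4d)\rceil+\ln\frac1\beta\Big).$$

Since $1-2^{-x}\ge x/2$ on $[0,1]$, Theorems 1–3 give two dichotomies.

**Corollary 1.** *Fix $\beta<1/2$ and a collection of families, on arbitrary numbers of criteria. Take suprema over the collection and over $N\ge d$, and let $d\to\infty$.*

1. *The supremum of $N\varepsilon^\star$ is $O(\ln d)$ if $L$ is bounded on the collection, and $\Omega(d)$ otherwise.*
2. *The supremum of $N\varepsilon^{\rm dual}$ is $O(\ln d)$ if $R$ is bounded on the collection, and $\Omega(d)$ otherwise.*

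### 4.2 An example in which duality certifies nothing

Let $p$ be a prime, and index $m=p^2$ criteria by the points of the plane $\mathbb F_p^2$. Let $\mathcal G_p$ consist of the complements of the affine lines. The claim to be certified is that, if all criteria with support scenarios lie on one line, then the criteria off that line have small joint risk. Two points determine a line, so $L(\mathcal G_p)\le2$.

**Theorem 4.** *Let $\mathcal G=\mathcal G_p$, $1\le d\le p$, $\mu\in(0,1)$, and*
$$0\le\varepsilon<\min\Big\{1,\ \Big(1-\frac2p\Big)(1-\mu)\frac dN\Big\}.$$
*For the regions $\mathcal R_\varepsilon$ and every $\boldsymbol H\ge\boldsymbol N$,*
$$\gamma^\star\le\frac{d^2\mu^{-d}}{8p}.$$

As $p\to\infty$, the program therefore cannot go below $\min\{1,d/N\}$. It charges the silent group for every support scenario, although the group contributed none. Taking $\mu=1/2$ and using (3), we obtain the following separation.

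**Corollary 2.** *Let $\beta<1/2$, $d=3N$, and let $p\ge3N^28^N$ be a prime. For the family $\mathcal G_p$,*
$$\varepsilon^{\rm dual}=1,\qquad\text{whereas}\qquad\varepsilon^\star\le\frac{\ln(1/\beta)+7\ln\big(30N+12\ln(2/\beta)+2\big)}N.$$

**Remark 1 (Size of the gap).** With the smallest admissible prime, $\ln m=\Theta(N)$. For fixed $\beta$, the ratio $\varepsilon^{\rm dual}/\varepsilon^\star$ is then $\Omega(\ln m/\ln\ln m)$.

This is nearly the largest possible ratio. Appendix C.2 shows that $\varepsilon^{\rm dual}\le\ln(|\mathcal G|/\beta)/N$. Lemma 1, applied to the sequence $1,\dots,m$, gives $|\mathcal G|\le(m+1)^L$. By Theorem 2, the ratio is therefore at most $4\ln((m+1)/\beta)$ whenever $1\le L\le\min\{d,N\}$.

**Remark 2 (Source of the gap).** The inequality $V_G\le\sum_{i\in G}V_i$ is not responsible, because Theorem 1 bounds the same sum. Neither are the sign constraints in (4). They follow from the untightened dual in [1, Appendix A] by evaluating its constraints at $\boldsymbol v=(1,\dots,1)$.

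The program compares the experiment with others whose dataset sizes are chosen independently of the data. The proof of Theorem 1 instead chooses which scenarios to withhold after inspecting other scenarios.

## 5 Conclusions

Group certificates that are uniform in the number of criteria and sublinear in the total complexity exist exactly when the Littlestone dimension is bounded. The dual program of [1] finds them exactly when the representation dimension is bounded. The resulting loss in risk is unbounded, and no allocation of the dual variables repairs it.

Two quantitative questions remain. The bounds on $\varepsilon^{\rm dual}$ differ polynomially in $R$. We also do not know whether the factor $\ln d$ in (3) is needed for the particular families $\mathcal G_p$.

## Appendix A. Proof of Theorem 1

Index all scenarios by a set $U$ of *slots*. Let $c(u)$ be the criterion of slot $u$, and let $U_G=\{u:c(u)\in G\}$. Write $\mathcal D$ for all the data and $v_u=V_{c(u)}(z^\star)$.

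For a reconstructing list $S\subseteq U$, put
$$W_G(S)=\sum_{u\in U_G\setminus S}v_u,\qquad W(S)=W_{[m]}(S).$$
The left side of (2) is $W_G(S)$. By Assumption 1, $z^\star$ is appropriate for every scenario outside $S$, and every subcollection containing $S$ returns $z^\star$.

For $\theta\in(0,1]$, let $M\subseteq U$ contain each slot independently with probability $\theta$, independently of everything else. We will use
$$1+\theta(v+v^2)\ge e^{\theta v},\qquad v\in[0,1], \tag{5}$$
which follows from $e^x\le1+x+x^2$ on $[0,1]$.

### A.1 The total risk

Let $z'$ be the decision computed without the slots in $M$, and set
$$Y=\prod_{u\in M}\mathbf 1\{z'\text{ is appropriate for scenario }u\}\,\big(1+V_{c(u)}(z')+V_{c(u)}(z')^2\big).$$
Given $M$ and the retained scenarios, the factors are independent with means $1-V_{c(u)}(z')^3$. Hence $\mathbb EY\le1$.

If $M$ misses a reconstructing list $S$, then $z'=z^\star$ and all the indicators equal one. By (5),
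$$\mathbb E[Y\mid\mathcal D]\ge\max_S\,(1-\theta)^{|S|}e^{\theta W(S)}.$$
Take $\theta=1/2$ and apply Markov's inequality. With probability at least $1-\beta/2$, every reconstructing list satisfies $W(S)\le2|S|\ln2+2\ln(2/\beta)$, and hence
$$|S|+6W(S)\le10|S|+12\ln(2/\beta). \tag{6}$$

The next three steps prove that, for all $\theta\in(0,1]$ and all integers $b\ge1$,
$$\mathbb E\max_{\substack{G\in\mathcal G,\ S\text{ reconstructing}\\|S|+6W(S)\le b}}(1-\theta)^{|S\cap U_G|}\,e^{\theta W_G(S)}\ \le\ 2(b^2+1)^L, \tag{7}$$
where an empty maximum is zero.

### A.2 A query procedure

Give each slot two additional independent draws from $\mathbb P$. Number its three candidates so that the real scenario has an independent uniform position $\sigma_u\in\{1,2,3\}$. The array of candidates is then independent of $\sigma$. Fix this array.

A *selection* $\tau\in\{0,1,2,3\}^U$ uses candidate $\tau_u$ in slot $u$, and leaves the slot empty if $\tau_u=0$. Let $z(\tau)$ be the resulting decision. Let $Z_u(z)\subseteq\{1,2,3\}$ be the set of candidates in slot $u$ for which $z$ is not appropriate.

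Define the *box* $Q(\tau)=\prod_uQ_u(\tau)$ by
$$Q_u(\tau)=\begin{cases}\{\tau_u\},&\tau_u\ne0,\\ \{0,1,2,3\}\setminus Z_u(z(\tau)),&\tau_u=0.\end{cases}$$
By Assumption 1, every selection in $Q(\tau)$ has decision $z(\tau)$. Boxes with different decisions are therefore disjoint.

The *scope* of a box is the set of slots with $Q_u\ne\{0,1,2,3\}$. It contains every $u$ with $Z_u(z(\tau))\neq\emptyset$. Call the box *small* if its scope has at most $b$ slots.

The following procedure queries the entries of an unknown selection in $b$ rounds. In each round, it picks the first $\tau$, in a fixed order, whose box is small and agrees with all answers so far. It then queries the unqueried slots in that box's scope, one at a time in a fixed order. It stops if no such box exists. At most $b^2$ queries are made.

**Claim.** *If the unknown selection lies in a small box $Q(\tau)$, then every slot $u$ with $Z_u(z(\tau))\ne\emptyset$ is queried.*

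*Proof.* The procedure never stops early, since $Q(\tau)$ agrees with all answers. If it ever picks a box with decision $z(\tau)$, the scope of that box contains all the slots in question.

Otherwise, each picked box $Q(\tau')$ is disjoint from $Q(\tau)$. So $Q_u(\tau')\cap Q_u(\tau)=\emptyset$ for some $u$. Both factors are nonempty, so $u$ lies in both scopes. Both boxes agree with the earlier answers, so $u$ has not yet been queried. Every round therefore queries a new slot in the scope of $Q(\tau)$, and $b$ rounds exhaust that scope. ∎

### A.3 Withholding scenarios adaptively

Fix $M$ as well. Let $\Phi$ be the set of predictors given by Lemma 1 with $n=b^2$.

For each $\varphi\in\Phi$, run the procedure with the following answers. At the $j$-th query $u_j$, answer $0$ if $u_j\in M$ and $\varphi(c(u_1),\dots,c(u_j))=1$. Otherwise answer $\sigma_{u_j}$.

Let $I$ be the set of slots answered with $0$. Let $\tilde\sigma$ be $\sigma$ with its entries in $I$ set to zero. With the convention $0/0=0$, define
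$$X_\varphi=\prod_{u\in I}\frac{\mathbf 1\{\sigma_u\notin Z_u(z(\tilde\sigma))\}}{1-|Z_u(z(\tilde\sigma))|/3}.$$
The run never reads the entries of $\sigma$ in $I$, so changing them alters neither $I$ nor $\tilde\sigma$. Given $\tilde\sigma$, these entries are thus independent and uniform on $\{1,2,3\}$. It follows that $\mathbb EX_\varphi\le1$. For $X=\sum_\varphi X_\varphi$ we get
$$\mathbb EX\le(b^2+1)^L. \tag{8}$$

Now fix $\sigma$, a reconstructing list $S$ and a group $G\in\mathcal G$. Write $Z_u=Z_u(z^\star)$ and $J=|\{u\notin S:Z_u\ne\emptyset\}|$. We show that
$$M\cap U_G\cap S=\emptyset\ \text{ and }\ |S|+J\le b\quad\Longrightarrow\quad X\ge\prod_{u\in M\cap U_G}\frac1{1-|Z_u|/3}. \tag{9}$$

Let $\tau$ equal $\sigma$ on $S$ and zero elsewhere. Then $z(\tau)=z^\star$, and $Q(\tau)$ is small because its scope has $|S|+J$ slots. This box contains every selection obtained from $\sigma$ by zeroing entries outside $S$. In particular, it contains the selection $\sigma'$ obtained by zeroing all of $M\cap U_G$.

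Run the procedure on $\sigma'$. By Lemma 1, some $\varphi\in\Phi$ predicts membership in $G$ correctly along the resulting sequence of criteria. By induction on the queries, the run that defines $X_\varphi$ has the same queries and answers.

For this predictor, $I\subseteq M\cap U_G$, so $\tilde\sigma\in Q(\tau)$ and $z(\tilde\sigma)=z^\star$. All numerators in $X_\varphi$ equal one, because $I$ misses $S$. By the Claim, $I$ contains every $u\in M\cap U_G$ with $Z_u\ne\emptyset$. Hence $X_\varphi$ equals the product in (9), which proves (9).

### A.4 Averaging over the additional draws

Condition on $\mathcal D$, and fix a pair $(G,S)$ as in (7). For $u\notin S$, the real scenario is not in $Z_u$. So the variables $|Z_u|$, $u\notin S$, are independent with laws $\mathrm{Bin}(2,v_u)$.

Averaging (9) over $M$ gives
$$\mathbb E[X\mid\mathcal D]\ge(1-\theta)^{|S\cap U_G|}\;\mathbb E\Big[\mathbf 1\{J\le6W(S)\}\prod_{u\in U_G\setminus S}y_u\ \Big|\ \mathcal D\Big],$$
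where $y_u$ equals $1$, $1+\theta/2$ or $1+2\theta$ according as $|Z_u|$ is $0$, $1$ or $2$. Direct calculation gives
$$\mathbb E[y_u\mid\mathcal D]=1+\theta(v_u+v_u^2),$$
$$\mathbb E[y_u\mathbf 1\{Z_u\ne\emptyset\}\mid\mathcal D]=2v_u-v_u^2+\theta(v_u+v_u^2)\le3v_u.$$

Reweight the conditional law in proportion to $\prod_{u\in U_G\setminus S}y_u$. Under the new law, each $u\notin S$ has $Z_u\ne\emptyset$ with probability at most $3v_u$. Thus $J$ has mean at most $3W(S)$, and $J\le6W(S)$ with probability at least $1/2$. Using (5),
$$\mathbb E[X\mid\mathcal D]\ge\tfrac12(1-\theta)^{|S\cap U_G|}e^{\theta W_G(S)}.$$
The left side does not depend on $(G,S)$. Maximizing the right side and applying (8) proves (7).

### A.5 Conclusion of the proof

For integers $0\le j\le d$, let
$$b_d=\lceil10d+12\ln(2/\beta)\rceil,\qquad w=j+\sqrt{2j\Lambda(d)}+\Lambda(d),\qquad\theta=1-j/w.$$
Then $(1-\theta)^je^{\theta w}\ge e^{\Lambda(d)}$. This is immediate for $j=0$. For $j\ge1$, put $y=\sqrt{2\Lambda(d)/j}$. Since $w/j=1+y+y^2/2\le e^y$,
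$$w-j-j\ln(w/j)\ge jy^2/2=\Lambda(d).$$

Consider the event that (2) fails for a pair with $|S|=d$ and $|S\cap U_G|=j$ that satisfies (6). By (7) and Markov's inequality, its probability is at most
$$2(b_d^2+1)^Le^{-\Lambda(d)}\le\frac{2\beta}{(10(d+1))^3}.$$
Here we used that $10d+12\ln(2/\beta)+2$ is at least $b_d+1$ and at least $10(d+1)$.

The sum of these bounds over $0\le j\le d<\infty$ is below $\beta/2$. Adding the probability that (6) fails completes the proof. ∎

## Appendix B. Auxiliary results

Both lemmas are known. We include their short proofs for completeness. A *predictor* maps finite sequences of criteria to $\{0,1\}$.

**Lemma 1 ([16]).** *For each $n$, there is a set $\Phi$ of at most $(n+1)^L$ predictors with the following property. For every $G\in\mathcal G$ and every sequence $i_1,\dots,i_r$ with $r\le n$, some $\varphi\in\Phi$ satisfies $\varphi(i_1,\dots,i_j)=\mathbf 1\{i_j\in G\}$ for all $j\le r$.*

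*Proof.* Take one predictor for each $F\subseteq[n]$ with $|F|\le L$. It maintains a subfamily, initially $\mathcal G$. At step $j$, it splits the subfamily according to membership of $i_j$. It selects the part of larger Littlestone dimension, breaking ties in a fixed way and giving the empty family dimension $-1$. If $j\in F$, it selects the other part instead. It outputs the corresponding bit and keeps the selected part.

To follow $G$, put $j$ in $F$ exactly when $G$ lies in the other part. The two parts cannot both have the dimension of their union, so each such step lowers the dimension. As $G$ always remains, there are at most $L$ such steps. ∎

**Lemma 2 (Boosting, cf. [18, 21]).** *Let $0<\kappa<1/2$. Suppose that a random set $T$ satisfies $\Pr\{\pi(T\triangle G)\le1/2-\kappa\}\ge\rho$ for all $G\in\mathcal G$ and all $\pi$. Then the majority vote $T'$ of $r$ independent copies of $T$ satisfies, for all $G\in\mathcal G$ and all $\pi$,*
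$$\Pr\{\pi(T'\triangle G)\le e^{-2\kappa^2r}\}\ge\rho^r.$$

*Proof.* Let $a=\sqrt{(1+2\kappa)/(1-2\kappa)}$, and start with weights $\pi$. After each copy, multiply the weight of $i$ by $a$ if the copy disagrees with $G$ at $i$, and by $1/a$ otherwise.

With probability at least $\rho^r$, every copy has error at most $1/2-\kappa$ under the normalized weights preceding it. On this event, each step multiplies the total weight by at most $\sqrt{1-4\kappa^2}\le e^{-2\kappa^2}$. Every $i\in T'\triangle G$ ends with weight at least $\pi(i)$, which gives the bound. ∎

## Appendix C. Proofs of Theorems 2–4

### C.1 Proof of Theorem 2

Let $\delta$ be uniform on $[0,1]^m$. A decision $z\in[0,1]^m$ is appropriate under criterion $i$ if $z_i\le\delta_i$.

Fix $q\in[0,1)$. To *test* criterion $i$, set $z_i$ to the minimum of $q$ and the $i$-th coordinates of the scenarios in $\mathcal D_i$. The test *passes* if $z_i=q$, which has probability $(1-q)^N$. Consider a scheme that tests at most $d$ distinct criteria, choosing each from the earlier pass/fail outcomes, and sets $z_i=0$ for the rest.

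Adding appropriate scenarios changes no test. The output is appropriate for all its input scenarios, so adding an inappropriate scenario changes it. Thus Assumption 1 holds.

The support scenarios are the unique minimizers in failed tests, so $|\boldsymbol s^\star|\le d$ always. Ties have probability zero, so Assumption 2 holds. A group containing $j$ passed criteria and no failed one is silent and has risk $1-(1-q)^j$.

*Part 1.* Take $(1-q)^N=1/2$, and descend a shattered tree of depth $\ell=\min\{d,L\}$. At a node labelled $i$, test $i$ and follow the edge "$i\in G$" exactly when the test passes. Labels along a path of a shattered tree are distinct, so the number of passes is $\mathrm{Bin}(\ell,1/2)$. It is at least $\ell/2$ with probability at least $1/2$. The group associated with the path contains all passed criteria and no failed one. On this event it is silent and has risk at least $1-2^{-\ell/(2N)}$.

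*Part 2.* Test criteria $1,\dots,d$ with $(1-q)^N=L/d$. The number of passes is binomial with integer mean $L$, and hence with median $L$. With probability at least $1/2$, some $L$ passed criteria form a silent group of risk $1-(L/d)^{L/N}$.

*Part 3.* Test one member of a nonempty group, with any $q<1-\beta^{1/N}$. With probability greater than $\beta$, that group is silent and has risk $q$. ∎

### C.2 Proof of Theorem 3

**Upper bound.** For a random set $T$, define $\boldsymbol h(T)$ by $h_i=0$ on $T$ and $h_i=N$ elsewhere. Take $\boldsymbol H=\boldsymbol N$ and
$$\lambda_{\boldsymbol h}=\mathbf 1\{\boldsymbol h=\boldsymbol N\}-\beta\Pr\{\boldsymbol h(T)=\boldsymbol h\}.$$
These variables sum to $1-\beta$ and satisfy the first two constraints in (4). Since $(1-v)^{-N}\ge e^{Nv}$, the last constraint holds provided that
$$\beta\,\mathbb E\big[\mathbf 1\{\boldsymbol k(T)=0\}\,e^{N\boldsymbol v(T)}\big]\ge1\qquad\text{whenever }\boldsymbol v\notin\mathcal R_\varepsilon(\boldsymbol k). \tag{10}$$
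For such a pair, $|\boldsymbol k|\le d$, and some $G\in\mathcal G$ has $\boldsymbol k(G)=0$ and $\boldsymbol v(G)>\varepsilon$. Taking $T$ uniform on $\mathcal G$ gives the bound quoted in Remark 1.

For the theorem, apply Lemma 2 with $\kappa=1/4$, $\rho=e^{-R}$ and $r=\lceil8\ln(4d)\rceil$, and let $T$ be the majority vote. Let $\pi$ put half its mass uniformly on $\{i:k_i>0\}$, and half on $G$ in proportion to $v_i$. If $\boldsymbol k=\boldsymbol 0$, put all the mass on $G$ in those proportions.

With probability at least $e^{-Rr}$, we have $\pi(T\triangle G)\le1/(4d)$. Each $i$ with $k_i>0$ lies outside $G$ and has mass at least $1/(2d)$, so then $\boldsymbol k(T)=0$. Also $\pi(G\setminus T)\le1/4$, so $\boldsymbol v(T)\ge\varepsilon/2$. Thus (10) holds for $\varepsilon=2(Rr+\ln(1/\beta))/N$.

**Lower bound.** We may assume $t\ge1$. Suppose that $\gamma^\star>1/2$ for some $\varepsilon<1-2^{-t/N}$. We construct a random set that contradicts the definition of $R$.

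Choose feasible variables with sum above $1/2$, and let $\nu=\sum_{\boldsymbol h\ne\boldsymbol N}|\lambda_{\boldsymbol h}|$. Then $\nu<\lambda_{\boldsymbol N}-1/2\le\lambda_{\boldsymbol N}/2$. Draw $\boldsymbol h\neq\boldsymbol N$ with probability $|\lambda_{\boldsymbol h}|/\nu$. By (4),
$$\mathbb E_{\boldsymbol h}K_{\boldsymbol h}(\boldsymbol k,\boldsymbol v)\ge2\qquad\text{for all }\boldsymbol k\le\boldsymbol N,\ \boldsymbol v\in[0,1)^m\setminus\mathcal R_\varepsilon(\boldsymbol k). \tag{11}$$
If $\nu=0$, no such pair exists, and any law for $\boldsymbol h$ will do. Given $\boldsymbol h$, let $T$ contain each $i$ independently with probability $g_i=2^{-h_i/N}$.

Put $\kappa=1/(16t)$. Fix $G\in\mathcal G$ and a probability $\pi$ with $|\pi(G)-1/2|\le\kappa$. Let $\pi_1$ and $\pi_0$ be $\pi$ conditioned on $G$ and on its complement. Build a random pair $(\boldsymbol k,\boldsymbol v)$, independent of $(\boldsymbol h,T)$, as follows.

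- Draw $t$ independent points from $\pi_0$. Let $A$ be the set of their values, and let $\boldsymbol k$ be its indicator vector.
- For $i\in A$, draw $v_i$ independently with density $2N(1-v)^{N-1}$ on $[0,1-2^{-1/N}]$.
- For $i\in G$, set $v_i=1-2^{-t\pi_1(i)/N}$. Set all remaining $v_i$ to zero.

Then $|\boldsymbol k|\le d$, $\boldsymbol k(G)=0$ and $\boldsymbol v(G)\ge1-2^{-t/N}>\varepsilon$. So (11) applies to every such pair. Integrating over $\boldsymbol v$ and using the weighted AM–GM inequality,
$$\mathbb E_{\boldsymbol v}K_{\boldsymbol h}=\prod_{i\in A}2(1-g_i)\prod_{i\in G}(2g_i)^{t\pi_1(i)}\le4^t\prod_{i\in A}(1-g_i)\Big(\sum_{i\in G}\pi_1(i)g_i\Big)^t.$$

The average over $A$ of $\prod_{i\in A}(1-g_i)$ is $\mathbb E[\pi_0(T^c)^t\mid\boldsymbol h]$. By Jensen's inequality, the last factor is at most $\mathbb E[\pi_1(T)^t\mid\boldsymbol h]$. The variables $\pi_0(T^c)$ and $\pi_1(T)$ are independent given $\boldsymbol h$. Hence $Y=\pi_0(T^c)+\pi_1(T)\in[0,2]$ satisfies
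$$2\le4^t\,\mathbb E[\pi_0(T^c)^t\pi_1(T)^t]\le\mathbb EY^{2t}\le e^{1/2}+4^t\Pr\{Y>1+1/(4t)\}.$$
So $Y>1+1/(4t)$ with probability at least $4^{-t-1}$. On this event,
$$\pi(T\triangle G)\le1-Y/2+\kappa\le1/2-\kappa.$$

If instead $|\pi(G)-1/2|>\kappa$, one of the sets $\emptyset$ and $[m]$ has error at most $1/2-\kappa$. Mix $T$, $\emptyset$ and $[m]$ with probabilities $1/2$, $1/4$ and $1/4$. The mixture satisfies the hypothesis of Lemma 2 with $\rho=2^{-2t-3}$.

For $r=178t^2$ we have $e^{-2\kappa^2r}<1/4$. Therefore
$$R\le178t^2(2t+3)\ln2<(9t)^3,$$
which contradicts the definition of $t$. ∎

### C.3 Proof of Theorem 4

Choose a uniformly random line $\ell$ and a uniformly random $d$-element subset $A\subseteq\ell$. Let $\boldsymbol k$ be the indicator vector of $A$. With $w=(1-\mu)d$, define
$$1-v_i=\exp\Big(-\frac{\mu k_i+w/m}N\Big),\qquad i\in[m].$$
The group $G=[m]\setminus\ell$ has $\boldsymbol k(G)=0$. Since $w/(mN)\le1/p$,
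$$\boldsymbol v(G)=(m-p)\big(1-e^{-w/(mN)}\big)\ge\Big(1-\frac2p\Big)\frac wN.$$
Thus $\boldsymbol v\notin\mathcal R_\varepsilon(\boldsymbol k)$ always. We show that
$$\mathbb EK_{\boldsymbol h}(\boldsymbol k,\boldsymbol v)\le1+\eta\quad\text{for every }\boldsymbol h\ge\boldsymbol 0,\qquad\text{where }\eta=\frac{d^2\mu^{-d}}{8p}. \tag{12}$$

Put $x_i=h_i/N$ and $f(x)=xe^{-\mu(x-1)}$. Let $\bar x$ and $\bar f$ be the averages of $x_i$ and $f(x_i)$ over the plane. Then
$$K_{\boldsymbol h}(\boldsymbol k,\boldsymbol v)=e^{-w(\bar x-1)}\prod_{i\in A}f(x_i).$$
For $x\ge0$, we have $0\le f(x)\le F:=e^{\mu-1}/\mu$ and
$$f(x)=x^{1-\mu}(xe^{1-x})^\mu\le x^{1-\mu}\le1+(1-\mu)(x-1).$$
Averaging gives $\bar f\le e^{(1-\mu)(\bar x-1)}$, and so
$$\bar f^{\,d}\,e^{-w(\bar x-1)}\le1. \tag{13}$$

Let $Y$ be the average of $f(x_i)$ over $\ell$. By Maclaurin's inequality, $\mathbb E[\prod_{i\in A}f(x_i)\mid\ell]\le Y^d$.

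A random point of a random line is uniform in the plane, so $\mathbb EY=\bar f$. Two distinct random points of a random line form a uniform pair of distinct points, so their $f$-values have nonpositive covariance. Hence $\operatorname{Var}Y\le F^2/(4p)$. Taylor's theorem on $[0,F]$ now gives
$$\mathbb EY^d\le\bar f^{\,d}+\binom d2F^{d-2}\operatorname{Var}Y\le\bar f^{\,d}+\frac{d^2F^d}{8p}.$$
Multiply by $e^{-w(\bar x-1)}$. The first term becomes at most one by (13). The second becomes at most $\eta$, since $\bar x\ge0$ and $F^de^w=\mu^{-d}$. This proves (12).

Finally, take any feasible point of (4), and let $\nu=\sum_{\boldsymbol h\ne\boldsymbol N}|\lambda_{\boldsymbol h}|$. Averaging the last constraint of (4) over $(\boldsymbol k,\boldsymbol v)$ and using (12) gives $\lambda_{\boldsymbol N}\le(1+\eta)\nu$. Since $\lambda_{\boldsymbol N}\le1$, the objective satisfies
$$\lambda_{\boldsymbol N}-\nu\le\lambda_{\boldsymbol N}\,\frac{\eta}{1+\eta}\le\eta.$$
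Hence $\gamma^\star\le\eta$. ∎
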